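# A Short Proof of the Hansen–Meyer Theorems on 0–1 Fractional Programming with Composite Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Hansen and Meyer proved that $\varphi(v(x))/\rho(w(x))$ can be maximized over $\{0,1\}^n$ in polynomial time under the following assumptions. The functions $v$ and $-w$ are integer-valued and supermodular, $\varphi$ is convex and increasing, $\rho$ is positive, and objective values can be compared in polynomial time. The function $\rho$ is concave and increasing if the optimum is nonnegative, and convex and decreasing otherwise. Finally, $v$ or $w$ takes polynomially many values, or both are linear, or one is monotone and the pair is weakly bijective. We give a proof that consists of one lemma and three short propositions. Its only external ingredient is polynomial-time submodular minimization. It treats both signs of the optimum at once and does not need weak bijectivity.

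**Keywords** 0–1 fractional programming • Composite functions • Submodular function • Parametric optimization • Polynomial algorithm

## 1 Introduction

Let $B_n=\{0,1\}^n$. The subject of this note is the problem

$$\text{(CFP)}\qquad \max_{x\in B_n}\ \frac{\varphi(v(x))}{\rho(w(x))},$$

where $v$ and $w$ are defined on $B_n$, and $\varphi$ and $\rho$ are real functions of one variable. Hansen and Meyer [7] identified two classes of instances that are solvable in polynomial time. We keep their labels for the hypotheses. Both classes require:

- (C1) $\rho>0$ on the convex hull of $w(B_n)$;
- (C2) the objective values of any two points of $B_n$ can be compared in polynomial time $U(n)$;
- (C3) $v$ and $w$ are integer-valued.

The classes differ in the sign of the optimum and in the shape of $\rho$. The first requires:

- (C4) $\varphi(v(x))\ge 0$ for some $x\in B_n$;
- (C5) $\varphi$ and $\rho$ are increasing;
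- (C6) $\varphi$ is convex and $\rho$ is concave.

The second requires instead:

- (C4′) $\varphi(v(x))<0$ for every $x\in B_n$;
- (C5′) $\varphi$ is increasing and $\rho$ is decreasing;
- (C6′) $\varphi$ and $\rho$ are convex.

Monotonicity is always meant in the weak sense. The properties of $\varphi$ and $\rho$ are needed only on the convex hulls of $v(B_n)$ and $w(B_n)$, respectively. Two more hypotheses are common to both classes:

- (C7) $v$ is supermodular and $w$ is submodular;
- (C8) at least one of the following holds:
  - (C8a) the number of values taken by $v$, or by $w$, is polynomial;
  - (C8b) both $v$ and $w$ are linear (constant terms are allowed);
  - (C8c) at least one of $v$ and $w$ is monotone.

In [7], condition (C8c) also asks for *weak bijectivity*: distinct comparable points of $B_n$ must have distinct pairs $(v,w)$. We omit this requirement, so the theorems below contain those of [7].

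"Polynomial" means polynomial in $n$ and $\log M$, where $M\ge2$ bounds $|v|$, $|w|$, $|\varphi\circ v|$ and $|\rho\circ w|$ on $B_n$. We assume, as is implicit in [7], that $v$ and $w$ can be evaluated in polynomial time.

The function $\Phi(\lambda)=\max_{x\in B_n}\,(v(x)-\lambda w(x))$ is convex and piecewise linear on $[0,+\infty)$. For each of its linear pieces, choose a point of $B_n$ that attains the maximum throughout that piece. The chosen points form the *breakpoint vertex set* $X^+$. Let $T(n)$ be the time needed to compute this set.

**Theorem 1.** *Under (C1)–(C8), an optimal solution of (CFP) can be found in time $O(T(n)+|X^+|U(n))$, and this bound is polynomial.*

**Theorem 2.** *The same conclusion holds when (C4)–(C6) are replaced by (C4′)–(C6′).*

Section 2 gives the definitions and traces the ideas we borrow. Section 3 contains the whole proof. In Sect. 4 we compare it with the earlier arguments, and Sect. 5 concludes.

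## 2 Definitions and Related Works

### 2.1 Supermodularity

We order $B_n$ componentwise and write $x\vee y$ and $x\wedge y$ for the componentwise maximum and minimum. A function $f$ on $B_n$ is *increasing* if $x\le y$ implies $f(x)\le f(y)$, *decreasing* if $-f$ is increasing, and *monotone* in either case. It is *supermodular* if

$$f(x\vee y)+f(x\wedge y)\ \ge\ f(x)+f(y)\qquad\text{for all }x,y\in B_n,$$

and *submodular* if $-f$ is supermodular. We use one result without proof.

**Fact** (Grötschel, Lovász and Schrijver [5]; see also [10, 13]). *Let $f:B_n\to\mathbb Z$ be a supermodular function given by an evaluation oracle. A maximizer of $f$ can be found with a number of oracle calls and bit operations polynomial in $n$ and $\log(2+\max|f|)$.*

This result is also used in [7], and it cannot be avoided. With $w=0$, $\rho=1$ and $\varphi(a)=a-v(0)$, Theorem 1 itself gives a polynomial algorithm for maximizing $v$.

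### 2.2 Composite Objectives

Passing from a ratio $F/D$ to the difference $F-\theta D$ is the basis of Dinkelbach's method [1]. Reducing a composite objective to a parametric linear one is also an established technique. It appears in the work of Katoh and Ibaraki [11], of Hassin and Tamir [9] and of Sniedovich [14]. Han, Li and Li [6] give a recent treatment of low-rank convex and quasiconvex maximization, including ratios of a nonnegative convex function to a positive concave one.

The closest antecedent of our Proposition 3 is due to Kawase and Miyauchi [12, Sect. 3.1]. There $v$ is the weight of an induced subgraph, $w$ is its number of vertices, $\varphi$ is the identity and $\rho$ is strictly concave. They draw a supporting line to $\rho$ at an optimal solution. We use the same device, with a second line for $\varphi$.

### 2.3 Parametric Problems

The nesting of suitably chosen maximizers of a parametric supermodular function is classical; see Topkis [15] and Fujishige's survey of principal partitions [4]. Proposition 1(c) is a result of this type, which we prove directly. The bound for linear functions in Proposition 1(b) is known from [8].

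Our enumeration procedure is that of Eisner and Severance [2], which is also the one used in [7]. We phrase it in terms of an upper envelope, as is done for two parameters by Fernández-Baca and Srinivasan [3].

## 3 The Algorithm and Its Analysis

### 3.1 Description

We put the parameter in a compact interval. For $t\in[0,1]$ let

$$f_t(x)=(1-t)\,v(x)-t\,w(x),\qquad G(t)=\max_{x\in B_n}f_t(x).$$

Each point $x$ defines a line $t\mapsto f_t(x)$, and $G$ is the upper envelope of these lines. Let $0=t_0<t_1<\dots<t_N=1$ be such that the intervals $P_k=[t_{k-1},t_k]$ are the maximal intervals on which $G$ is affine. We call them the *pieces* of $G$.

For any $x$, the function $s\mapsto G(s)-f_s(x)$ is affine and nonnegative on $P_k$. If it vanishes at an interior point, it vanishes on all of $P_k$. Hence:

$$\text{if $x$ maximizes $f_t$ for one $t$ interior to $P_k$, it does so for every $t\in P_k$.}\tag{1}$$

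Let $x^k$ be any such point. For $t<1$ we have $f_t=(1-t)(v-\lambda w)$ with $\lambda=t/(1-t)$. The pieces of $G$ therefore correspond to those of $\Phi$, with the same maximizers, and

$$X^+=\{x^1,\dots,x^N\}.$$

In particular, $X^+$ contains a maximizer of $f_t$ for every $t\in[0,1]$, endpoints included.

The algorithm of [7] computes $X^+$ and returns its best point. We must show that $X^+$ is small, that it can be computed quickly, and that it contains an optimal solution.

### 3.2 Computing the Breakpoint Vertex Set

#### 3.2.1 Properties

**Lemma 1.** *Let $1\le k<N$ and let $y$ maximize $f_{t_k}$. Then the differences $a=v(x^k)-v(y)$ and $b=w(x^k)-w(y)$ are both zero or both positive.*

*Proof.* Both $x^k$ and $y$ maximize $f_{t_k}$, so $(1-t_k)a=t_kb$. Since $0<t_k<1$, the numbers $a$ and $b$ are both zero, both positive or both negative. The last case is excluded by

$$0\le f_{t_{k-1}}(x^k)-f_{t_{k-1}}(y)=(t_k-t_{k-1})(a+b).\qquad∎$$

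**Proposition 1.**

*(a) $N\le\min\{|v(B_n)|,|w(B_n)|\}$.*

*(b) If $v$ and $w$ are linear, then $N\le n+1$.*

*(c) If (C7) holds and $v$ or $w$ is monotone, then $N\le n+1$.*

*Proof.* (a) The points $x^k$ and $x^{k+1}$ both maximize $f_{t_k}$, and they define different lines. By Lemma 1, both $v(x^k)$ and $w(x^k)$ decrease strictly with $k$.

(b) Write $f_t(x)=c_0(t)+\sum_{i=1}^n c_i(t)x_i$, with every $c_i$ affine in $t$. Then $G=c_0+\sum_{i=1}^n\max\{0,c_i\}$, and each term of the sum has at most one breakpoint.

(c) Complementing all variables preserves (C7) and $G$, so we may assume that $v$ or $w$ is increasing. Among the possible choices for each $x^k$, take one with the largest number of ones. Fix $k<N$ and put $t=t_k$ and $z=x^k\vee x^{k+1}$. Since $f_t$ is supermodular,

$$f_t(z)\ \ge\ f_t(x^k)+f_t(x^{k+1})-f_t(x^k\wedge x^{k+1})\ \ge\ G(t),$$

so $z$ maximizes $f_t$. As $z\ge x^k$, we have $v(z)\ge v(x^k)$ or $w(z)\ge w(x^k)$. By Lemma 1, $z$ defines the same line as $x^k$, and the choice of $x^k$ forces $z=x^k$. Thus $x^1\ge x^2\ge\dots\ge x^N$ is a chain of distinct points of $B_n$, and $N\le n+1$. ∎

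#### 3.2.2 Enumeration

We maintain a set $Y\subseteq B_n$ and its envelope $G_Y(t)=\max_{y\in Y}f_t(y)$. To *probe* $t$ means to compute an arbitrary maximizer of $f_t$ and add it to $Y$.

ALGORITHM ENVELOPE

- Step 1. Start with $Y=\emptyset$. Probe $0$ and $1$.
- Step 2. While $G_Y$ has an unprobed breakpoint in $(0,1)$, probe one.
- Step 3. For each piece of $G_Y$, output one point of $Y$ that defines it.

**Proposition 2.** *The algorithm outputs $X^+$ after at most $2N+1$ probes. Under (C3) and (C7), its running time is polynomial in $n$, $\log M$ and $N$.*

*Proof.* We always have $G_Y\le G$, with equality at the probed points. By (1), once an interior point of $P_k$ has been probed, $G_Y=G$ on $P_k$, and $G_Y$ never again has a breakpoint inside $P_k$. So there is at most one probe inside each piece and at most one at each of $t_0,\dots,t_N$, for a total of at most $2N+1$.

At termination, $G_Y$ is affine between any two consecutive probed points, and it agrees with the convex function $G$ at both. Hence $G\le G_Y$. So $G_Y=G$, and Step 3 outputs $X^+$.

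A breakpoint of $G_Y$ solves an equation $(1-t)a=tb$ with integers $|a|,|b|\le2M$, not both zero. Every probed point is therefore a fraction $t=p/q$ with $1\le q\le4M$. The function $qf_t=(q-p)v-pw$ is integer-valued, supermodular and at most $4M^2$ in absolute value. By the Fact, each probe takes polynomial time. The remaining work is to update the envelope of at most $2N+1$ lines with integer coefficients of size $O(\log M)$. ∎

### 3.3 Correctness

Let $g$ be convex on the convex hull of a finite set $A\subset\mathbb R$, and let $a^*\in A$. Take the secant of $g$ through $a^*$ and an adjacent element of $A$, or the horizontal line through $(a^*,g(a^*))$ if $A=\{a^*\}$. By convexity, this line is at most $g$ on $A$. We call it a *supporting line* at $a^*$. Its slope is nonnegative if $g$ is increasing, and nonpositive if $g$ is decreasing.

**Proposition 3.** *Assume (C1), together with (C4)–(C6) or (C4′)–(C6′). Then $X^+$ contains an optimal solution of (CFP).*

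*Proof.* Let $x^*$ be an optimal solution, with value $\theta$. We have $\theta\ge0$ under (C4) and $\theta<0$ under (C4′). In both cases $-\theta\rho$ is convex and decreasing. Put

$$H(x)=\varphi(v(x))-\theta\rho(w(x)).$$

Then $H(x^*)=0$ and, by (C1), every $x$ with $H(x)\ge0$ is optimal.

Take supporting lines of $\varphi$ at $v(x^*)\in v(B_n)$ and of $-\theta\rho$ at $w(x^*)\in w(B_n)$. Denote their slopes by $\alpha\ge0$ and $-\beta\le0$, and choose $t\in[0,1]$ with $(\alpha+\beta)t=\beta$. Adding the two supporting inequalities gives, for every $x\in B_n$,

$$H(x)\ \ge\ \alpha\big(v(x)-v(x^*)\big)-\beta\big(w(x)-w(x^*)\big)\ =\ (\alpha+\beta)\big(f_t(x)-f_t(x^*)\big).\tag{2}$$

Some point of $X^+$ maximizes $f_t$. At that point the right-hand side is nonnegative, so the point is optimal. ∎

The algorithm never computes $\theta$, $\alpha$ or $\beta$, so these numbers may be irrational.

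### 3.4 Polynomially Solvable Instances

*Proof of Theorems 1 and 2.* By Proposition 3, it suffices to compute $X^+$ and make $|X^+|-1$ comparisons. This takes time $O(T(n)+|X^+|U(n))$. Here $|X^+|$ is polynomial by Proposition 1, $T(n)$ is polynomial by Proposition 2, and $U(n)$ is polynomial by (C2). ∎

## 4 Discussion

### 4.1 Comparison with Earlier Arguments

We know of no earlier proof of the two theorems in full generality other than that of [7]. The table shows how its parts are replaced.

| Task | In [7] | Here |
|---|---|---|
| Bounding the size of $X^+$ | Propositions 2, 7 and 8, with four monotonicity cases | Lemma 1 and Proposition 1 |
| Computing $X^+$ | Lemmas 1–3, Propositions 5 and 6, and a bound on the largest breakpoint | Proposition 2 |
| Finding an optimum in $X^+$ | Lemmas 3 and 4, and Propositions 4 and 9–13 | Inequality (2) |
| Negative optimum | A separate reduction | No extra step |

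Three choices account for the savings.

- **We use one breakpoint at a time.** The nesting argument in [7], like that of Topkis, compares maximizers at two parameter values. It needs different computations for monotone $v$ and for monotone $w$. At a single breakpoint, Lemma 1 makes these two hypotheses interchangeable, and the same lemma settles (C8a).
- **We work with $H$ rather than with the ratio.** The proof in [7] locates an optimum between two consecutive points $x^k$ and multiplies inequalities between slopes, after disposing of several boundary cases. One could instead use the quasiconvexity of $\varphi(a)/\rho(b)$, as in Sect. 2.2. That property can fail under (C4)–(C6) when the numerator changes sign, so the ratio must first be truncated. One must then pass from the extreme points of a polygon to $X^+$, and check (C4′) separately. Inequality (2) needs none of these steps.
- **We use a compact parameter interval.** The value $\lambda=+\infty$ becomes the ordinary endpoint $t=1$. No cutoff has to be computed, and zero slopes in (2) are not special cases.

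### 4.2 Limitations and Extensions

The proof gives no better running time than [7]: the bound of $2N+1$ probes is the same as theirs. Proposition 3 does not depend on how $X^+$ is obtained, so the faster flow-based computation in their additive clustering application remains available. We have not reproved their weaker sufficient condition [7, Proposition 12], which is not part of the two theorems.

Proposition 3 and the count of probes use only the finiteness of $B_n$. They remain valid over any nonempty finite feasible set, although polynomial time then requires a way to maximize $f_t$ and a bound on $N$.

## 5 Conclusion

The Hansen–Meyer theorems follow from submodular minimization and three elementary arguments. A comparison at a single breakpoint, or a direct formula in the linear case, bounds the number of pieces. Each piece is probed at most once in its interior. Two supporting lines show that one of the pieces carries an optimal solution. Weak bijectivity plays no part in any of these steps.
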